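\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cleveref}

\newcommand\bids{\mathbf{b}}
\newcommand\costs{\mathbf{c}}

\begin{document}
\title{Short Proofs for Non-Winner-Take-All Procurement Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A protocol that buys work from $n\ge2$ suppliers with positive costs can keep all of them active by allocating in proportion to the $(-\alpha)$-th power of their bids. Garimidi, Neuder, and Roughgarden prove two theorems about this rule. The first says that, for $\alpha\ge1$, the social cost under truthful bidding is at most $1+(n/\alpha)^{1/\alpha}$ times the optimum. We prove this in a few lines by summing one tangent-line inequality, without locating a worst-case instance. For $\alpha>1$, moving the point of tangency gives the exact worst-case ratio and the instances that attain it.

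$\qquad$ The second theorem says that, for $\alpha>n/(n-1)$, the paid-as-bid version of the auction has a unique pure Nash equilibrium, described by an implicit equation. We obtain existence, uniqueness, and the equation together from a potential function of a known form, whose logarithm is strictly concave in the logarithms of the bids.
\end{abstract}

\section{Introduction}

A blockchain protocol that buys proofs or other computation has reason to keep several suppliers in business. Giving every job to the cheapest supplier minimizes cost, but leaves the protocol dependent on one party. Garimidi, Neuder, and Roughgarden~\cite{GNR} address this tension with \emph{$\alpha$-proportional allocation rules} ($\alpha$-PARs), under which a bid of $b_i$ earns a share of the work proportional to $b_i^{-\alpha}$. Their two theorems answer two basic questions about these rules:
\begin{itemize}
\item How much efficiency is lost when suppliers report their true costs?
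\item If suppliers are paid as bid, is there a unique equilibrium?
\end{itemize}
Our main contribution is a simpler proof of their efficiency guarantee. We also give a short proof of their equilibrium theorem. Both proofs are self-contained and cover the full parameter ranges of the original statements.

\subsection{Summary of results}

Throughout, there are $n\ge2$ suppliers with positive costs.

\Cref{sec:dsic} proves the bound $1+(n/\alpha)^{1/\alpha}$ for $\alpha\ge1$ \cite[Theorem~1]{GNR}. The original proof, the only earlier one we know, maximizes the social cost over cost vectors. It uses first-order conditions to reduce to vectors $[1,r,\ldots,r]$, differentiates again to find an implicit equation for the worst $r$, estimates the root of that equation, and substitutes the estimate back. We replace all four steps with the fact that $c\mapsto c^\alpha$ lies above its tangent at $(n/\alpha)^{1/\alpha}$. The argument does not need a worst-case instance to exist, so it applies unchanged at $\alpha=1$, where there is none. For $\alpha>1$, a second tangent recovers the worst-case instance as an equality case.

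\Cref{sec:pab} proves that the paid-as-bid mechanism has a unique pure Nash equilibrium when $\alpha>n/(n-1)$, and characterizes it \cite[Theorem~2]{GNR}. The original proof analyzes the sign of each marginal utility, converts the first-order conditions into equations for the allocation, checks that solutions convert back into bids, and solves the equations through an inverse function. Ours shows that the equilibria are the maximizers of one strictly concave function. The threshold $n/(n-1)$ comes from a single use of the AM--GM inequality.

\subsection{Related Work}

\paragraph*{Procurement auctions and ratio bounds.}
The model, the mechanisms, both theorems, and the worst-case shape $[1,r,\ldots,r]$ are due to \cite{GNR}. The appendix of that paper also describes the exact worst case through an implicit equation for $r$, so \Cref{prop:exact} is another form and a shorter derivation of that description. Our tools in \Cref{sec:dsic} are classical. Bounding a ratio by subtracting a candidate value and clearing the denominator is standard in fractional programming~\cite{Dinkelbach}, and termwise tangent-line bounds are folklore.

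\paragraph*{Price competition and potential games.}
The paid-as-bid game is a Bertrand pricing game with attraction demand and no outside option. Milgrom and Roberts~\cite{MR} treat related games through supermodularity after logarithmic transformations. Gallego, Huh, Kang, and Phillips~\cite{GHKP} prove existence, uniqueness, and stability for a class of attraction models, and Nocke and Schutz~\cite{NS18} analyze multiproduct pricing by a nested fixed-point argument.

The work closest to \Cref{sec:pab} is a later paper of Nocke and Schutz~\cite{NS25}. They show that pricing games whose demand satisfies independence of irrelevant alternatives have an ordinal potential, in the sense of Monderer and Shapley~\cite{MS}, and use it to prove that equilibria exist. Our potential is their product construction, written for $\alpha$-PARs. Deducing uniqueness from a smooth, strictly concave potential is also a known idea; see Neyman~\cite{Neyman}. Our part is to observe that, for this auction, logarithmic coordinates supply the concavity and AM--GM supplies a maximizer on the whole range $\alpha>n/(n-1)$. The proofs do not invoke any result from these papers.

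\section{Model}\label{sec:model}

We use the model of \cite{GNR}. One divisible unit of work is split among $n\ge2$ agents. Agent $i$ has a per-unit cost $c_i>0$ and submits a bid $b_i>0$. (\Cref{app:conventions} explains why admitting zero bids changes nothing.) Given the bid vector $\bids$, the agent receives a share $x_i(\bids)$ and a payment $p_i(\bids)$, for a utility of $u_i(\bids)=p_i(\bids)-c_ix_i(\bids)$.

\begin{definition}[$\alpha$-PAR]
For $\alpha>0$, the $\alpha$-proportional allocation rule is
\[
x_i(\bids)=\frac{b_i^{-\alpha}}{\sum_{j=1}^n b_j^{-\alpha}}.
\]
\end{definition}

\begin{definition}[DSIC and PNE]
A mechanism is dominant-strategy incentive-compatible (DSIC) if bidding $c_i$ maximizes each agent $i$'s utility whatever the others bid. A bid vector is a pure Nash equilibrium (PNE) if no agent can gain by changing only their own bid.
\end{definition}

\begin{definition}[Social cost]
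An allocation $\mathbf{x}$ has social cost $SC(\costs,\mathbf{x})=\sum_i c_ix_i$. Its approximation ratio is $SC(\costs,\mathbf{x})$ divided by the optimal social cost, $\min_i c_i$.
\end{definition}

\section{DSIC Mechanism}\label{sec:dsic}

The DSIC mechanism pairs an $\alpha$-PAR with Myerson's payments~\cite{Myerson}, which we recall in \Cref{app:conventions}. Agents bid their costs, so the allocation is $\mathbf{x}=\mathbf{x}(\costs)$ and the payments play no further role.

\begin{theorem}[{\cite[Theorem~1]{GNR}}]\label{thm:dsic}
For every $\alpha\ge1$ and every vector $\costs$ of $n$ positive costs, the DSIC mechanism satisfies
\[
SC(\costs,\mathbf{x})\le\left(1+\left(\frac n\alpha\right)^{1/\alpha}\right)\min_i c_i.
\]
\end{theorem}

\begin{proof}
Relabel and rescale so that $c_1=\min_i c_i=1$. Then $x_ic_i^\alpha=x_1$ for all $i$. Let $t=(n/\alpha)^{1/\alpha}$. The convex function $c\mapsto c^\alpha$ has slope $\alpha t^{\alpha-1}=n/t$ at $t$, so
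\[
c_i^\alpha\ \ge\ t^\alpha+\frac nt\,(c_i-t)\ \ge\ \frac nt\,(c_i-t).
\]
Multiplying by $x_it/n$ gives $x_i(c_i-t)\le x_1t/n$. Using this for each $i\ge2$,
\[
SC(\costs,\mathbf{x})-t=\sum_{i=1}^n x_i(c_i-t)\le x_1(1-t)+\frac{n-1}{n}\,x_1t\le x_1\le1.
\]
\hfill\qed
\end{proof}

This completes the proof of the efficiency guarantee. To see how tight it is, we repeat the calculation with a tangent chosen so that nothing is discarded.

\begin{proposition}[Exact worst case]\label{prop:exact}
Let $n\ge2$ and $\alpha>1$. The worst-case approximation ratio of the DSIC mechanism is the unique $R>1$ with
\begin{equation}\label{eq:R}
R^{\alpha-1}(R-1)=(n-1)\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}.
\end{equation}
Up to scaling and relabeling, it is attained exactly at $\costs=[1,r,\ldots,r]$, where $r=\alpha R/(\alpha-1)$.
\end{proposition}

\begin{proof}
The left side of \eqref{eq:R} increases from $0$ to $\infty$ on $[1,\infty)$, so $R$ is well defined, and $r>1$. Normalize as before. The tangent at $r$, together with \eqref{eq:R}, gives
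\[
c_i^\alpha\ge r^\alpha+\alpha r^{\alpha-1}(c_i-r)=\alpha r^{\alpha-1}(c_i-R)=\frac{n-1}{R-1}\,(c_i-R),
\]
with equality exactly when $c_i=r$. Thus $x_i(c_i-R)\le x_1(R-1)/(n-1)$, and using this for each $i\ge2$ gives
\[
SC(\costs,\mathbf{x})-R\le x_1(1-R)+x_1(R-1)=0,
\]
with equality exactly when $c_2=\cdots=c_n=r$.\hfill\qed
\end{proof}

For fixed $\alpha>1$ and $n\to\infty$, \eqref{eq:R} yields $R\sim(1-1/\alpha)^{1-1/\alpha}(n/\alpha)^{1/\alpha}$. The leading factor is at least $e^{-1/e}>0.69$, so \Cref{thm:dsic} has the correct order of growth. For $\alpha=1$, the normalized social cost equals $nx_1$, whose supremum $n$ is approached as $c_2,\ldots,c_n\to\infty$.

\section{Paid-as-Bid Mechanism}\label{sec:pab}

The paid-as-bid mechanism pairs an $\alpha$-PAR with the payments $p_i=b_ix_i$, so that $u_i(\bids)=(b_i-c_i)x_i(\bids)$. Costs are now common knowledge. All the utilities have the same denominator, and each numerator depends only on that agent's own bid. We can therefore track every agent's incentives at once by multiplying the numerators together.

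\begin{theorem}[{\cite[Theorem~2]{GNR}}]\label{thm:pab}
For $n\ge2$ agents with positive costs and $\alpha>n/(n-1)$, the paid-as-bid mechanism has exactly one PNE. It is the unique positive solution of
\begin{equation}\label{eq:bids}
b_i=\frac{\alpha c_i\,(1-x_i(\bids))}{\alpha(1-x_i(\bids))-1},\qquad i=1,\ldots,n.
\end{equation}
\end{theorem}

\begin{proof}
Agent $i$ has positive utility exactly when $b_i>c_i$, so we need only consider equilibria and deviations in $\Omega=\prod_i(c_i,\infty)$. Positive solutions of \eqref{eq:bids} also lie in $\Omega$, since the right side exceeds $c_i$ whenever it is positive. On $\Omega$, define
\[
P(\bids)=\frac{\prod_j (b_j-c_j)\,b_j^{-\alpha}}{\sum_j b_j^{-\alpha}}.
\]
The ratio $P/u_i$ is positive and independent of $b_i$. Hence the PNE are exactly the points at which $P$ is maximal in each coordinate separately.

In the coordinates $y_j=\log b_j$, which range over an open convex set,
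\[
\log P=\sum_j\bigl[\log(e^{y_j}-c_j)-\alpha y_j\bigr]-\log\sum_j e^{-\alpha y_j}.
\]
This function is strictly concave: the $j$-th bracket has the strictly decreasing derivative $b_j/(b_j-c_j)-\alpha$, and $\log\sum_j e^{-\alpha y_j}$ is convex by H\"older's inequality. So its coordinatewise maximizers, stationary points, and global maximizers coincide, and there is at most one. The stationarity conditions are
\begin{equation}\label{eq:foc}
\frac{\partial\log P}{\partial y_i}=\frac{b_i}{b_i-c_i}-\alpha\bigl(1-x_i(\bids)\bigr)=0,
\end{equation}
which rearrange to \eqref{eq:bids}.

It remains to show that $P$ attains a maximum. By AM--GM, $\sum_j b_j^{-\alpha}\ge\prod_j b_j^{-\alpha/n}$, so
\[
0<P(\bids)\le\prod_j\frac{b_j-c_j}{b_j^{\alpha(n-1)/n}}.
\]
Since $\alpha(n-1)/n>1$, the $j$-th factor is bounded on $(c_j,\infty)$ and tends to $0$ at both ends. Thus, for any fixed $\bids^0\in\Omega$, we have $P<P(\bids^0)$ outside a compact box in $\Omega$. The continuous function $P$ attains its maximum in that box.\hfill\qed
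\end{proof}

The hypothesis $\alpha>n/(n-1)$ was used only in the last paragraph, and it cannot be weakened. For any $\alpha>0$, a PNE satisfies \eqref{eq:foc}, and summing over the agents gives $\alpha(n-1)=\sum_i b_i/(b_i-c_i)>n$.

\section{Conclusion}

Both theorems of \cite{GNR} follow from elementary convexity. The efficiency guarantee is a sum of tangent-line inequalities, and the paid-as-bid equilibrium solves a concave maximization problem in the logarithms of the bids. We have not revisited that paper's lemmas on Tullock contests or on the price of anarchy of the paid-as-bid mechanism.

\paragraph*{Model extensions.}
The paid-as-bid mechanism with a reserve price is left for future work in \cite{GNR}. A cap on bids is a box constraint in the coordinates $y_j$, so the potential $P$ is a natural starting point for studying how a reserve affects payments and social cost.

\begin{thebibliography}{9}

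\bibitem{Dinkelbach}
Dinkelbach, W.: On nonlinear fractional programming. Management Science \textbf{13}(7), 492--498 (1967)

\bibitem{GHKP}
Gallego, G., Huh, W.T., Kang, W., Phillips, R.: Price competition with the attraction demand model: Existence of unique equilibrium and its stability. Manufacturing \& Service Operations Management \textbf{8}(4), 359--375 (2006)

\bibitem{GNR}
Garimidi, P., Neuder, M., Roughgarden, T.: Beyond winner-take-all procurement auctions. arXiv:2603.27779 (2026)

\bibitem{MR}
Milgrom, P., Roberts, J.: Rationalizability, learning, and equilibrium in games with strategic complementarities. Econometrica \textbf{58}(6), 1255--1277 (1990)

\bibitem{MS}
Monderer, D., Shapley, L.S.: Potential games. Games and Economic Behavior \textbf{14}(1), 124--143 (1996)

\bibitem{Myerson}
Myerson, R.B.: Optimal auction design. Mathematics of Operations Research \textbf{6}(1), 58--73 (1981)

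\bibitem{Neyman}
Neyman, A.: Correlated equilibrium and potential games. International Journal of Game Theory \textbf{26}(2), 223--227 (1997)

\bibitem{NS18}
Nocke, V., Schutz, N.: Multiproduct-firm oligopoly: An aggregative games approach. Econometrica \textbf{86}(2), 523--557 (2018)

\bibitem{NS25}
Nocke, V., Schutz, N.: Oligopoly, complementarities, and transformed potentials. CRC TR 224 Discussion Paper No.~644 (2025)

\end{thebibliography}

\appendix

\section{Supplementary Material}\label{app:conventions}

\paragraph*{Myersonian payments.}
Fix $\bids_{-i}$ and write $x_i(s)=x_i(s,\bids_{-i})$, a decreasing function of $s$. Under the payment $p_i=b_ix_i(b_i)+\int_{b_i}^{L}x_i(s)\,ds$,
\[
u_i(c_i,\bids_{-i})-u_i(b_i,\bids_{-i})=\int_{c_i}^{b_i}\bigl(x_i(s)-x_i(b_i)\bigr)\,ds\ge0,
\]
so the mechanism is DSIC. The normalization in \cite{GNR} is $L=\infty$, for which the integral converges when $\alpha>1$. At $\alpha=1$ it diverges. There, any fixed finite $L>0$ gives a DSIC mechanism, although an agent with $c_i>L$ then has negative utility. \Cref{thm:dsic} concerns only the truthful allocation and does not depend on this choice.

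\paragraph*{Zero bids.}
The $\alpha$-PAR formula is undefined when a bid is zero. Suppose it is extended by dividing all the work among the zero bidders. In the paid-as-bid mechanism, some zero bidder then has negative utility and gains by bidding their cost, so no PNE contains a zero bid. A deviation to zero is also never better than a deviation to one's cost, which yields utility $0$. The set of PNE is therefore unchanged.

\end{document}
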